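\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
Exact Discreteness-Promoting Regularization under Dwell Time, Switching Costs, and a Switching Budget
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much discreteness-promoting regularization is needed to design optimal switching signals by continuous optimization. We consider nonlinear switched systems with a sampling period $h$, a dwell time $d$, a cost $\beta$ per switch, and at most $M$ switches, in any combination. We prove that a regularized problem with convex control constraints has exactly the same solutions as the combinatorial problem once the regularization weight exceeds a constant times $h+d+\sqrt{\beta}+M^{-3/2}$. Solutions exist whenever this quantity is positive. When it is zero, we recover the theorem of Nagahara, Ikeda, and Hoshimoto. Linear examples show that each of the four terms has the best possible order.
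\end{abstract}

\section{INTRODUCTION}
In this paper, we study the optimal choice of the switching signal of a switched system over a finite horizon \cite{LibMor99,ZhuAnt15}. A standard approach encodes the active mode as a one-hot vector and lets this vector range over the simplex \cite{BenDeC05}. The resulting control may be fractional, in which case it does not describe a switching signal.

Nagahara, Ikeda, and Hoshimoto \cite{NagIkeHos25} add a regularization term that vanishes only on one-hot controls. For linear subsystems and a quadratic terminal cost, their Theorem~1 states that every solution of the regularized problem solves the switching problem, for any weight $\lambda>0$. Concave penalties are used for the same purpose in \cite{Abu20} for two nonlinear modes and in \cite{SakKam25b} for several; these two papers also allow continuous inputs. All three arguments apply the maximum principle pointwise in time, and so they require that switching be free and arbitrarily fast.

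This requirement has two drawbacks. First, an optimal signal need not exist, and then the theorem says nothing (see Section~\ref{sec:ex2}). Second, it excludes the usual restrictions on actuators, and even the sampling used for computation. A dwell time is enforced heuristically in \cite{Abu20}, and in \cite{SakKam25a} by a filter which, as its authors point out, destroys optimality.

Other exactness results address parts of this difficulty. On a fixed grid, a concave penalty is exact for a sufficiently large weight \cite{Rag69,Gar19}. The exact penalty in \cite{Got19} handles combinatorial constraints, but keeps an integer-valued copy of the control. Total variation, which models switching costs \cite{LeyMan21}, can be relaxed exactly when the remaining cost is affine in the binary variable \cite{BurDonHin12}. Convex hulls of dwell-time and bounded-variation constraints are described in \cite{RajTak05,Buc24}, but a nonlinear cost may have fractional minimizers on them.

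We extend the theorem of \cite{NagIkeHos25} to nonlinear systems with a sampling period $h$, a dwell time $d$, a switching cost $\beta$, and a budget of $M$ switches. For the regularizer $\sum_iu_i(1-u_i)$, Theorem~\ref{thm:main} shows that the relaxed and original problems have the same solutions if
\[
 \lambda>C_*\bigl(h+d+\sqrt\beta+M^{-3/2}\bigr),
\]
where $C_*$ is independent of the four parameters. Theorem~\ref{thm:sharp} shows that none of the four orders can be improved. The case of sampling alone is elementary. To our knowledge, the other three thresholds are new, as is exactness under a dwell time or a switching budget in continuous time. Instead of the maximum principle, the proof uses randomized rounding, in the spirit of \cite{RagTho87}, on a partition adapted to the control.

\subsection*{Notation}
Let $e_1,\ldots,e_N$ be the canonical vectors of $\mathbb{R}^N$, and let $\mathcal U$ be their convex hull. A \emph{control} is a measurable function $u:[0,T)\to\mathcal U$, up to null sets. It is \emph{one-hot} if its values lie in $\{e_1,\ldots,e_N\}$. We write $s_+\triangleq\max\{s,0\}$ and $\|u\|\triangleq\int_0^T\|u(t)\|_1dt$. Controls of bounded variation are taken to be right-continuous, and for them
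\[
 S(u)\triangleq\frac12\sup_{t_0<\cdots<t_j}\sum_{k=1}^j\|u(t_k)-u(t_{k-1})\|_1 .
\]
For other controls $S(u)\triangleq\infty$, and we set $0\cdot\infty=0$. If $u$ is one-hot, then $S(u)$ is its number of switches. The maximal intervals on which it is constant are its \emph{runs}. A run other than the first and the last is \emph{interior}.

\section{MATHEMATICAL FORMULATION}
Consider the system $\dot x=f_{\sigma(t)}(x)$ with modes $\sigma(t)\in\{1,\ldots,N\}$, $N\ge2$. With $u(t)=e_{\sigma(t)}$ and $\Phi(x)\triangleq[f_1(x),\ldots,f_N(x)]$, it reads
\begin{equation}\label{eq:plant}
 \dot x(t)=\Phi(x(t))u(t),\quad x(0)=\xi\in\mathbb{R}^n .
\end{equation}
For any control $u$, define
\[
 J(u)\triangleq\varphi(x(T)),\qquad F(u)\triangleq J(u)+\beta S(u),
\]
where $\beta\ge0$ is the cost of one switch.

\begin{assumption}\label{ass:f}
The functions $f_i$ and $\varphi$ are differentiable with locally Lipschitz derivatives. The solutions of \eqref{eq:plant} for all controls exist on $[0,T]$ and stay in one closed ball.
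\end{assumption}

This holds in the setting of \cite{NagIkeHos25}, where $f_i(x)=A_ix$ and $\varphi(x)=x^\top Qx$. Running costs and time-varying data of the same regularity are included by adding states. Below, constants, including those in $O(\cdot)$, depend only on $N$, $T$, and the bounds and Lipschitz constants of $f_i$, $Df_i$, and $\nabla\varphi$ on the ball.

Given $h\ge0$, $d\ge0$, and $M\in\{1,2,\ldots\}\cup\{\infty\}$, we impose the following restrictions:
\begin{itemize}
\item[(R1)] $u$ is constant on each set $[kh,(k+1)h)\cap[0,T)$.
\item[(R2)] Distinct switching times of $u$ are at least $d$ apart.
\item[(R3)] $S(u)\le M$.
\end{itemize}
They are void for $h=0$, $d=0$, and $M=\infty$, respectively. If $h>0$, we take $d$ to be a multiple of $h$, since rounding $d$ up does not change the admissible signals.

\begin{problem}\label{prob:original}
Minimize $F(u)$ over all one-hot controls that satisfy (R1)--(R3).
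\end{problem}

We denote the infimum by $V$, and put
\begin{equation}\label{eq:eta}
 \eta\triangleq h+d+\sqrt\beta+M^{-3/2}.
\end{equation}
The problem in \cite{NagIkeHos25} has $\eta=0$.

\section{RELAXATION TO CONTINUOUS OPTIMIZATION}
In this section, we replace the combinatorial constraints by convex ones. We then show that a regularization weight of order $\eta$ makes this relaxation exact.

\subsection{Relaxed problem}
Conditions (R1) and (R3) already make sense for all controls and are convex. For $d>0$, we replace (R2) by the requirement that $u$ have bounded variation and
\begin{equation}\label{eq:dwell}
 \sum_{k=1}^j\bigl(u_i(t_k)-u_i(t_{k-1})\bigr)_+\le u_i(t)
\end{equation}
for all $i$ and all $(t-d)_+\le t_0<\cdots<t_j\le t<T$. For $d=0$ nothing is required. This is a continuous-time, multi-mode form of the turn-on inequalities of Rajan and Takriti \cite{RajTak05}; see also \cite{Buc24}. It is a convex constraint. For one-hot $u$, it says that a mode entered during $(t-d,t]$ remains active up to time $t$, which is (R2).

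\begin{problem}\label{prob:relaxed}
Given $\lambda>0$, minimize
\[
 F(u)+\lambda\Omega(u),\qquad \Omega(u)\triangleq\int_0^T\psi(u(t))dt,
\]
over all controls that satisfy (R1), \eqref{eq:dwell}, and (R3).
\end{problem}

\subsection{Admissible regularizers}
\begin{assumption}\label{ass:psi}
The function $\psi:\mathcal U\to[0,\infty)$ is Borel measurable and vanishes exactly at $e_1,\ldots,e_N$.
\end{assumption}

This drops the additive separability assumed in \cite{NagIkeHos25}. The main example in that paper is the $L^1-L^2$ regularizer
\[
 \gamma(z)\triangleq\sum_{i=1}^Nz_i(1-z_i),\qquad
 \Gamma(u)\triangleq\int_0^T\gamma(u(t))dt .
\]
We measure the strength of a general $\psi$ by
\[
 \kappa\triangleq\inf\bigl\{\psi(z)/\gamma(z):z\in\mathcal U\setminus\{e_1,\ldots,e_N\}\bigr\}.
\]
For instance, let $\psi(z)=\sum_i\psi_i(z_i)$ with $\psi_i$ concave and $\psi_i(0)=\psi_i(1)=0$. Then $\psi_i(s)\ge2\psi_i(1/2)\min\{s,1-s\}$, and so $\kappa\ge2\min_i\psi_i(1/2)$. This covers $\psi_i(s)=s^p-s$ with $0<p<1$. In contrast, $\psi_i(s)=s^2(1-s)^2$ gives $\kappa=0$.

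\subsection{Rounding a relaxed control}
We begin with a standard sensitivity estimate.

\begin{lemma}\label{lem:taylor}
Suppose Assumption~\ref{ass:f} holds. There is a constant $L$ with the following property. For every control $u$, there is a function $\rho^u:[0,T]\to\mathbb{R}^N$, whose components are bounded by $L$ and $L$-Lipschitz, such that every control $v$ satisfies
\begin{equation}\label{eq:taylor}
 \Bigl|J(v)-J(u)-\int_0^T(\rho^u)^\top(v-u)dt\Bigr|\le L\|v-u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $x$ and $x+\zeta$ be the states for $u$ and $v$. Put $A(t)\triangleq\sum_iu_i(t)Df_i(x(t))$, and define
\[
 \dot p=-A^\top p,\quad p(T)=\nabla\varphi(x(T)),\quad \rho^u\triangleq\Phi(x)^\top p .
\]
The functions $\Phi(x)$ and $p$ are bounded and Lipschitz uniformly in $u$, and hence so is $\rho^u$. Gronwall's inequality gives $\sup_t|\zeta(t)|=O(\|v-u\|)$. Moreover,
\[
 \dot\zeta=A\zeta+\Phi(x)(v-u)+O\bigl(|\zeta|^2+|\zeta|\,\|v-u\|_1\bigr),
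\]
so that
\begin{equation}\label{eq:adjoint}
 \tfrac{d}{dt}(p^\top\zeta)=(\rho^u)^\top(v-u)+O\bigl(|\zeta|^2+|\zeta|\,\|v-u\|_1\bigr).
\end{equation}
Integrating, and using $J(v)-J(u)=p(T)^\top\zeta(T)+O(|\zeta(T)|^2)$, we obtain \eqref{eq:taylor}.
\end{proof}

In particular, $J$ is bounded and is continuous in $L^1$.

For the rest of this subsection, let $h>0$, $m\triangleq\max\{1,d/h\}$, and $u[k]\triangleq u(kh)$. The horizon $T$ need not be a multiple of $h$. For $k\ge1$, put
\[
 a_i[k]\triangleq(u_i[k]-u_i[k-1])_+,\quad b_i[k]\triangleq(u_i[k-1]-u_i[k])_+ ,
\]
and put $a_i[k]\triangleq0$ for $k\le0$. Under (R1), condition \eqref{eq:dwell} is equivalent to
\begin{equation}\label{eq:dwell_grid}
 \sum_{l=k-m+1}^ka_i[l]\le u_i[k]\quad\text{for all }i,k,
\end{equation}
which is automatic for $m=1$. Every random control below takes finitely many values.

The next lemma is a probabilistic, multi-mode version of the convex hull theorem in \cite{RajTak05}.

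\begin{lemma}\label{lem:mixture}
Let $u$ satisfy (R1) and \eqref{eq:dwell_grid}. There is a random one-hot control $w$ that satisfies (R1), (R2), and
\[
 \E S(w)=S(u),\qquad \E\|w-u\|=2\Gamma(u).
\]
\end{lemma}
\begin{proof}
We construct $w$ step by step so that its switches are at least $m$ steps apart, $w[k]=e_i$ has probability $u_i[k]$, and mode $i$ is entered at step $k\ge1$ with probability $a_i[k]$. Draw $w[0]$ according to $u[0]$, and suppose that the construction is complete up to step $k-1$.

Call a path \emph{free} if it has no switch at steps $k-m+1,\ldots,k-1$. The events of entering mode $i$ at these steps are disjoint, and each implies $w[k-1]=e_i$. Hence the probability of being free and in mode $i$ is
\[
 \pi_i=u_i[k-1]-\sum_{l=k-m+1}^{k-1}a_i[l].
\]
If $b_i[k]>0$, then $\pi_i\ge b_i[k]$ by \eqref{eq:dwell_grid}. In that case, let a free path in mode $i$ leave with conditional probability $b_i[k]/\pi_i$. A leaving path enters mode $j$ with probability $a_j[k]/\sum_la_l[k]$, and all other paths stay. Since $a_i[k]b_i[k]=0$ and $\sum_ia_i[k]=\sum_ib_i[k]$, the three properties hold at step $k$.

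It follows that $\E S(w)=\sum_{k,i}a_i[k]=S(u)$. The second identity follows from $\|e_i-z\|_1=2(1-z_i)$ for $z\in\mathcal U$.
\end{proof}

This control respects the budget only on average. We now enforce the budget for every realization.

\begin{lemma}\label{lem:budget}
Let $u$ be feasible for Problem~\ref{prob:relaxed}. There is a random one-hot control $w$ that satisfies (R1)--(R3) and
\[
 \E S(w)\le S(u),\qquad \E\|w-u\|\le20\Gamma(u).
\]
\end{lemma}
\begin{proof}
It suffices to find a single one-hot control $w^*$ with (R1)--(R3) and $\|w^*-u\|\le18\Gamma(u)$. Indeed, we can then replace the control of Lemma~\ref{lem:mixture} by $w^*$ whenever it has more than $M$ switches.

To \emph{delete} some, but not all, runs of a one-hot control, we give each of them the mode of the nearest surviving run on its left, or on its right if there is none on the left. This creates no new switching time, so it preserves (R1) and (R2). Deleting $q$ runs of total length $\ell$ lowers $S$ by at least $q$ and moves the control by at most $2\ell$ in $L^1$.

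For a run $R$ of a control $w$ in mode $i$, let $\theta_R\triangleq\min_{t\in R}\|u(t)-e_i\|_1$. Then
\begin{equation}\label{eq:theta}
 \sum_R\theta_R|R|\le\|w-u\| .
\end{equation}
By Lemma~\ref{lem:mixture}, some one-hot $w_0$ satisfies (R1), (R2), and $\|w_0-u\|\le2\Gamma(u)$. By \eqref{eq:theta}, its runs with $\theta_R\ge1$ have total length at most $2\Gamma(u)$. If they cover $[0,T)$, then any constant one-hot control serves as $w^*$. Otherwise we delete them and obtain $w_1$ with $\|w_1-u\|\le6\Gamma(u)$. Each run of $w_1$ contains a surviving run in the same mode, and hence has $\theta_R<1$.

If $S(w_1)\le M$, take $w^*=w_1$. Otherwise let $q\triangleq S(w_1)-M$. Evaluating $u$ at one minimizing time in each run of $w_1$ gives
\begin{align*}
 M\ge S(u)&\ge\frac12\sum_{R,R'}(2-\theta_R-\theta_{R'})\\
 &\ge S(w_1)-\sum_R\theta_R ,
\end{align*}
where the first sum is over pairs of consecutive runs. Thus the weights $\theta_R\in[0,1]$ sum to at least $q$. Therefore the $q$ shortest runs have total length at most $\sum_R\theta_R|R|\le6\Gamma(u)$. Deleting them gives $w^*$.
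\end{proof}

So far, the loss in $J$ may be of order $\Gamma(u)$. The following lemma gains a small factor by rounding a second time, with $w$ used only to choose the partition.

\begin{lemma}\label{lem:block}
Suppose Assumption~\ref{ass:f} holds. Let $\tau\ge d$ be a positive multiple of $h$, let $u$ satisfy (R1), and let $w$ be a one-hot control with (R1) and (R2). There is a random one-hot control $v$ that satisfies (R1), (R2), and
\begin{align}
 \E\bigl(S(v)-S(w)\bigr)_+&\le\|w-u\|/\tau,\label{eq:extra}\\
 \E J(v)&\le J(u)+12L\tau\|w-u\|.\label{eq:loss}
\end{align}
\end{lemma}
\begin{proof}
Cut each run of $w$ of length at least $2\tau$ into blocks with lengths in $[\tau,2\tau)$, placing the cuts at multiples of $\tau$ from its left end. Each shorter run is a single block. Denote the blocks by $I_1,I_2,\ldots$. Their endpoints in $(0,T)$ lie on the grid and are at least $d$ apart. Hence every one-hot control that is constant on the blocks satisfies (R1) and (R2).

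Let $\bar u_k$ be the average of $u$ over $I_k$. Independently for each $k$, let $v=e_i$ on $I_k$ with probability $(\bar u_k)_i$. Put $\varepsilon_k\triangleq\int_{I_k}\|w-u\|_1dt$. If $w=e_i$ on $I_k$, then $\varepsilon_k=2|I_k|(1-(\bar u_k)_i)$. Therefore $v\ne w$ on $I_k$ with probability $\varepsilon_k/(2|I_k|)$, and
\begin{equation}\label{eq:eps}
 \E\int_{I_k}\|v-w\|_1dt=\int_{I_k}\|\bar u_k-w\|_1dt=\varepsilon_k .
\end{equation}

A switching time of $v$ that is not a switching time of $w$ is one of the cuts. It is thus an endpoint of a block of length at least $\tau$ on which $v\ne w$. The expected number of such endpoints is at most $2\sum_k\varepsilon_k/(2\tau)$, which proves \eqref{eq:extra}.

Let $u^k$ equal $v$ on $I_1\cup\cdots\cup I_k$ and $u$ elsewhere. Condition on the first $k-1$ draws, which determine $\rho\triangleq\rho^{u^{k-1}}$. By Lemma~\ref{lem:taylor}, the conditional mean of $J(u^k)-J(u^{k-1})$ is at most
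\[
 \int_{I_k}\rho^\top(\bar u_k-u)dt+L\,\E\Bigl(\int_{I_k}\|v-u\|_1dt\Bigr)^2 .
\]
On $I_k$, the function $\bar u_k-u$ has integral zero and, by \eqref{eq:eps}, $L^1$ norm at most $2\varepsilon_k$. Each component of $\rho$ oscillates by at most $2L\tau$ there. So the first term is at most $4L\tau\varepsilon_k$. The integral in the second term is at most $4\tau$ and has mean at most $2\varepsilon_k$, so that term is at most $8L\tau\varepsilon_k$. Summing over $k$ proves \eqref{eq:loss}.
\end{proof}

The second rounding may exceed the budget again. However, each excess switch can be removed at a third-order cost.

\begin{lemma}\label{lem:merge}
Suppose Assumption~\ref{ass:f} holds. There is a constant $L_1$ with the following property. If a one-hot control $v$ satisfies (R1), (R2), and $S(v)>M$, then some one-hot control $v'$ satisfies (R1), (R2), and
\[
 S(v')<S(v),\qquad J(v')\le J(v)+L_1M^{-3}.
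\]
\end{lemma}
\begin{proof}
If $M\le N$, any constant one-hot control works for a suitable $L_1$, because $J(v')-J(v)=O(1)$. Let $M>N$. There are at least $M$ interior runs, and hence at least $M/(2N+2)$ disjoint groups of $N+1$ consecutive interior runs. One group has total length at most $(2N+2)T/M$, and two of its runs have the same mode. We thus obtain consecutive interior runs with modes $j_1,\ldots,j_r$ and lengths $\ell_1,\ldots,\ell_r$ such that
\[
 j_1=j_r=i,\qquad \ell\triangleq\sum_k\ell_k\le(2N+2)T/M .
\]
Let $[t_0,t_1)$ be their union.

For $s\in\{-\ell_1,\ell_r\}$, define $v_s$ by changing the first length to $\ell_1+s$ and the last to $\ell_r-s$. One of these two runs disappears, no other run becomes shorter, and $s$ is a multiple of $h$. Hence $v_s$ satisfies (R1), (R2), and $S(v_s)<S(v)$.

Taylor expansion of \eqref{eq:plant} on $[t_0,t_1]$ gives
\begin{equation}\label{eq:expansion}
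\begin{split}
 x(t_1)={}&x(t_0)+\sum_k\ell_kf_{j_k}+\sum_k\frac{\ell_k^2}{2}Df_{j_k}f_{j_k}\\
 &+\sum_{k<l}\ell_k\ell_lDf_{j_l}f_{j_k}+O(\ell^3),
\end{split}
\end{equation}
with all functions evaluated at $x(t_0)$. The terms that involve only $\ell_1$ and $\ell_r$ add up to
\[
 (\ell_1+\ell_r)f_i+\tfrac12(\ell_1+\ell_r)^2Df_if_i ,
\]
which is the same for $v$ and $v_s$. The other displayed terms are affine in $s$. So the states for $v_s$ and $v$ differ at $t_1$ by
\[
 \zeta(t_1)=sg+O(\ell^3),
\]
where the vector $g=O(\ell)$ does not depend on $s$.

The two controls agree after $t_1$, and thus $\zeta=O(\ell^2)$ on $[t_1,T]$. Integrating \eqref{eq:adjoint} over this interval, with the adjoint $p$ of $v$, yields
\[
 J(v_s)-J(v)=s\,p(t_1)^\top g+O(\ell^3).
\]
The two values of $s$ have opposite signs. For one of them the first term is nonpositive, and we take $v'=v_s$.
\end{proof}

\subsection{Validity theorem}
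We now allow $h\ge0$ again, and set $C_*\triangleq20(24L+L_1+1)$. This constant does not depend on $h$, $d$, $\beta$, $M$, or $\psi$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:f} and \ref{ass:psi} hold.
\begin{enumerate}
\item Every feasible control $u$ of Problem~\ref{prob:relaxed} satisfies
\begin{equation}\label{eq:key}
 V\le F(u)+C_*\eta\,\Gamma(u).
\end{equation}
\item If $\eta=0$ or $\lambda\kappa>C_*\eta$, then Problems~\ref{prob:original} and \ref{prob:relaxed} have the same infimum and the same set of solutions.
\item If $\lambda\kappa>C_*\eta>0$, then this set is nonempty.
\end{enumerate}
\end{theorem}
\begin{proof}
1) First let $h>0$. Choose a multiple $\tau$ of $h$ with $\eta\le\tau\le2\eta$. Draw $w$ by Lemma~\ref{lem:budget}, and then draw $v$ by Lemma~\ref{lem:block}. Apply Lemma~\ref{lem:merge} until the budget is met, and call the result $\hat v$. This control is feasible for Problem~\ref{prob:original}. Since $S(w)\le M$, at most $(S(v)-S(w))_+$ applications are needed. Hence
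\begin{align*}
 F(\hat v)\le{}&J(v)+\beta S(w)\\
 &+(\beta+L_1M^{-3})\bigl(S(v)-S(w)\bigr)_+ .
\end{align*}
Taking expectations and using $\beta+L_1M^{-3}\le(1+L_1)\eta^2$, we obtain
\begin{equation}\label{eq:round}
\begin{split}
 \E F(\hat v)&\le F(u)+20\Bigl(12L\tau+\frac{(1+L_1)\eta^2}{\tau}\Bigr)\Gamma(u)\\
 &\le F(u)+C_*\eta\,\Gamma(u).
\end{split}
\end{equation}
This implies \eqref{eq:key}.

Next let $h=0$. We may assume $F(u)<\infty$. Put $h_j\triangleq d/j$ if $d>0$, and $h_j\triangleq1/j$ otherwise. If $\eta>0$, then $u$ has bounded variation, and we set $u^j(t)\triangleq u(\lfloor t/h_j\rfloor h_j)$. Then $S(u^j)\le S(u)$, and \eqref{eq:dwell} for $u$ implies \eqref{eq:dwell_grid} for $u^j$. If $\eta=0$, we let $u^j$ consist of the averages of $u$ over the cells of the grid with period $h_j$.

In both cases, $u^j$ is feasible for Problem~\ref{prob:relaxed} with period $h_j$, and $u^j\to u$ in $L^1$. Sampling cannot lower the infimum of Problem~\ref{prob:original}, so the first case gives
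\[
 V\le J(u^j)+\beta S(u)+C_*(\eta+h_j)\Gamma(u^j).
\]
Letting $j\to\infty$ proves \eqref{eq:key}.

2) Put $\mu\triangleq\lambda$ if $\eta=0$, and $\mu\triangleq\lambda-C_*\eta/\kappa$ otherwise. Then $\mu>0$. By \eqref{eq:key} and $\kappa\Gamma\le\Omega$, every feasible $u$ satisfies
\begin{equation}\label{eq:growth}
 F(u)+\lambda\Omega(u)\ge V+\mu\Omega(u).
\end{equation}
The feasible controls with $\Omega(u)=0$ are precisely those of Problem~\ref{prob:original}, and the two costs agree on them. Hence both infima equal $V$, and every solution of Problem~\ref{prob:original} solves Problem~\ref{prob:relaxed}. Conversely, a solution of Problem~\ref{prob:relaxed} has $\Omega(u)=0$ by \eqref{eq:growth}, and so it solves Problem~\ref{prob:original}.

3) Since $\eta>0$ and $J$ is bounded, the number of switches is bounded along a minimizing sequence of Problem~\ref{prob:original}. Pass to a subsequence with a fixed sequence of modes and convergent switching times. It converges in $L^1$ to a one-hot control that has no more switches and satisfies (R1)--(R3). By continuity of $J$, this control is optimal.
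\end{proof}

Theorem~1 of \cite{NagIkeHos25} is contained in the case $\eta=0$ of part~2. Inequality \eqref{eq:growth} also covers inexact solutions: every $\varepsilon$-optimal control of Problem~\ref{prob:relaxed} has $\Omega(u)\le\varepsilon/\mu$.

\section{NUMERICAL COMPUTATION}
In this section, we show that exactness persists when \eqref{eq:plant} is replaced by its Euler discretization. Let $T=Kh$ and $m=\max\{1,d/h\}$. With slack variables $c[k]\in\mathbb{R}^N$, $1\le k<K$, all constraints on the control become linear.

\begin{problem}\label{prob:euler}
Minimize
\[
 \varphi(x[K])+\beta\sum_{k,i}c_i[k]+\lambda h\sum_{k=0}^{K-1}\psi(u[k])
\]
subject to $x[0]=\xi$ and
\begin{gather*}
 x[k+1]=x[k]+h\Phi(x[k])u[k],\quad u[k]\in\mathcal U,\\
 c[k]\ge0,\quad c[k]\ge u[k]-u[k-1],\\
 \sum_{l=\max\{1,k-m+1\}}^kc[l]\le u[k],\quad \sum_{k,i}c_i[k]\le M .
\end{gather*}
\end{problem}

For $d=\beta=0$ and $M=\infty$, this reduces to the program solved numerically in \cite{NagIkeHos25}, which the theorem of that paper does not cover.

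\begin{corollary}
Suppose Assumptions~\ref{ass:f} and \ref{ass:psi} hold, and the ball contains all Euler iterates. There is a constant $C_*'$ such that, if $\lambda\kappa>C_*'\eta$, the optimal controls of Problem~\ref{prob:euler} are exactly those of the same problem restricted to one-hot controls.
\end{corollary}
\begin{proof}
Lowering $c_i[k]$ to $a_i[k]$ preserves feasibility and does not increase the cost. So we obtain Problem~\ref{prob:relaxed} with $J(u)=\varphi(x[K])$. For $h>0$, the proof of Theorem~\ref{thm:main} evaluates $J$ only at controls with (R1), and uses the dynamics only through Lemmas~\ref{lem:taylor} and \ref{lem:merge}.

In Lemma~\ref{lem:taylor}, take $A[k]=\sum_iu_i[k]Df_i(x[k])$, $p[K]=\nabla\varphi(x[K])$, and
\[
 p[k]=(I+hA[k])^\top p[k+1],\quad \rho^u[k]=\Phi(x[k])^\top p[k+1].
\]
Then \eqref{eq:adjoint} holds with a forward difference quotient, and \eqref{eq:taylor} follows. Also $|\rho^u_i[k]-\rho^u_i[l]|\le Lh|k-l|$ for a suitable $L$, which is the oscillation bound needed in Lemma~\ref{lem:block}. In \eqref{eq:expansion}, the coefficient $\ell_k^2/2$ becomes $\ell_k(\ell_k-h)/2$. The sum of the added terms does not depend on $s$, because $j_1=j_r$. The rest of the proof is unchanged.
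\end{proof}

For linear systems, a sufficiently large ball contains the Euler iterates for all $h$.

Problem~\ref{prob:euler} is non-convex, and we do not claim that a local solver finds its global minimum. However, \eqref{eq:round} applies to any feasible point. Under the threshold condition, the rounding turns that point into an admissible switching signal whose expected cost is at most the regularized cost of the point.

The small size of the threshold matters for local solvers. Near a vertex $e_i$ we have $\gamma(z)\ge\|z-e_i\|_1/2$. So for $\beta=0$, once $\lambda\kappa$ exceeds twice the $L^1$ Lipschitz constant of $J$, \emph{every} admissible one-hot control is a local minimizer.

\section{EXAMPLES}
In this section, we show by two analytic examples that the threshold has the best possible order, even for linear systems with a quadratic terminal cost. Both examples have $T=1$, $n=5$, and $x_1\equiv1$. For a parameter $\alpha\in(0,1)$, they use the positive semidefinite form
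\begin{equation}\label{eq:Q}
 x^\top Q_0x=(x_5-\alpha x_1)^2+(x_4+x_1/2)^2 .
\end{equation}
Writing $s=x_5(1)$ and $y=x_4(1)$, and dropping the constant $1/4$, we have
\[
 J=(s-\alpha)^2+G(y),\qquad G(y)\triangleq y+y^2 .
\]

\subsection{Example 1: Sampling, dwell time, and switching cost}\label{sec:ex1}
Let $M=\infty$, let exactly one of $h,d,\beta$ be positive, and let $\eta\le1/(32N)$. Suppose $\lambda\kappa<\eta/(4N)$. Choose a non-vertex $z\in\mathcal U$ with $\lambda\psi(z)<\gamma(z)\eta/(4N)$. Relabel the modes so that $z_1$ is the largest entry, and put $\theta\triangleq1-z_1$. Then $1-\theta\ge1/N$ and $\gamma(z)\le2\theta$.

Consider the linear switched system
\begin{gather*}
 \dot x_1=0,\quad \dot x_2=x_1,\quad \dot x_3=2x_2,\\
 \dot x_4=(1-u_1)x_3,\quad \dot x_5=(1-u_1)x_1,
\end{gather*}
with $\xi=[1,-\frac12,\frac14,0,0]^\top$. Then
\[
 s=\int_0^1(1-u_1)dt,\quad y=\int_0^1(t-\tfrac12)^2(1-u_1)dt .
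\]
If $\beta=0$, set $\ell=\eta$ and $\alpha=\ell/2$. If $\beta>0$, set $\ell=\alpha=\sqrt{2\beta}$. In both cases $2\alpha\le1/16$ and $\eta\le\ell\le1/(4N)$.

We claim that $V=\alpha^2$, the cost of the constant control $e_1$. For an admissible one-hot control $v$,
\[
 F(v)-\alpha^2=s(s-2\alpha)+G(y)+\beta S(v).
\]
This is clearly nonnegative unless $0<s<2\alpha$, so assume the latter. If all interior runs are in mode~1, then $v_1=0$ only within distance $1/16$ of the endpoints, and hence $y\ge s/16\ge2\alpha s$. Otherwise some interior run is in another mode. For $\beta=0$ this is impossible, as that run would have length at least $\ell=2\alpha$. For $\beta>0$ it gives $\beta S(v)\ge2\beta=\alpha^2$. This proves the claim.

Now take an interval $I$ of length $\ell$ that contains $1/2$, and let it be a grid cell if $h>0$. Let $u=z$ on $I$ and $u=e_1$ elsewhere. This control is a convex combination of admissible one-hot controls, so it is feasible for Problem~\ref{prob:relaxed}. It has $s=\theta\ell$, $y\le\theta\ell^3$, and $S(u)=2\theta$. In all three cases,
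\begin{align*}
 F(u)+\lambda\Omega(u)-V&\le-\theta(1-\theta)\ell^2+2\theta\ell^3+\lambda\ell\psi(z)\\
 &\le\ell\Bigl(\lambda\psi(z)-\frac{\gamma(z)\eta}{4N}\Bigr)<0 .
\end{align*}

\subsection{Example 2: Switching budget}\label{sec:ex2}
Let $h=d=\beta=0$, $100\le M<\infty$, $N=3$, and $\psi=\gamma$. Consider
\begin{gather*}
 \dot x_1=0,\quad \dot x_2=(u_1-u_2)x_1,\quad \dot x_3=2(u_1-u_2)x_2,\\
 \dot x_4=x_3,\quad \dot x_5=u_3x_1,
\end{gather*}
with $\xi=[1,0,0,0,0]^\top$ and $\alpha=M^{-3/2}/5$. Here $y=\int_0^1x_2^2dt$ and $s=\int_0^1u_3dt$.

Suppose a one-hot control has at most $j+1$ runs in modes~1 and~2, with lengths $\ell_0,\ldots,\ell_j\ge0$. The first of them starts at $x_2=0$ and contributes $\ell_0^3/3=\frac12(2\ell_0)^3/12$ to $y$. Each of the others contributes at least $\ell_k^3/12$. Jensen's inequality with weights proportional to $\frac12,1,\ldots,1$ gives
\[
 y\ge(1-s)^3Y_j,\qquad Y_j\triangleq\frac1{3(2j+1)^2}.
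\]
For $s=0$ and $j=M$, equality is attained by the control $w$ that alternates between modes~1 and~2, with $\ell_0=1/(2M+1)$ and $\ell_k=2\ell_0$ for $k\ge1$. Thus the least cost with $s=0$ is $\alpha^2+G(Y_M)$.

If $s>0$, one run is spent on mode~3, and we can take $j=M-1$. Since $G(Y_{M-1})\le2/(3M^2)$,
\[
 G(y)\ge(1-s)^6G(Y_{M-1})\ge G(Y_{M-1})-4s/M^2 .
\]
Moreover, $G(Y_{M-1})-G(Y_M)\ge Y_{M-1}-Y_M\ge1/(6M^3)$. Hence
\begin{align*}
 J-\alpha^2-G(Y_M)&\ge s^2-2\Bigl(\alpha+\frac2{M^2}\Bigr)s+\frac1{6M^3}\\
 &\ge\frac1{6M^3}-\frac4{25M^3}>0,
\end{align*}
where we used $2/M^2\le\alpha$. Therefore $V=\alpha^2+G(Y_M)$.

On the other hand, $u=(1-\alpha)w+\alpha e_3$ has $S(u)\le M$, $s=\alpha$, $y\le Y_M$, and $\Gamma(u)\le2\alpha$. Its regularized cost is at most $G(Y_M)+2\alpha\lambda$. This is less than $V$ if $\lambda<M^{-3/2}/10$.

The same system shows that solutions need not exist when $\eta=0$. Take $\varphi(x)=x^\top x$, so that $J\ge1$. The control $u\equiv[\frac12,\frac12,0]^\top$ has $J(u)=1$, and hence $V=1$ by \eqref{eq:key}. A one-hot control with this cost would have $u_3=0$ and $x_2\equiv0$, which is impossible. By Theorem~\ref{thm:main}, neither problem has a solution, for any $\lambda$ and $\psi$.

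\subsection{Sharpness of the threshold}
\begin{theorem}\label{thm:sharp}
Let $T=1$, and suppose one of the following holds.
\begin{enumerate}
\item Exactly one of $h,d,\beta$ is positive, $M=\infty$, $\eta\le1/(32N)$, $\psi$ satisfies Assumption~\ref{ass:psi}, and $\lambda\kappa<\eta/(4N)$.
\item $h=d=\beta=0$, $100\le M<\infty$, $N=3$, $\psi=\gamma$, and $\lambda<\eta/10$.
\end{enumerate}
Then there are $f_i(x)=A_ix$, $\xi\in\mathbb{R}^5$, and $\varphi(x)=x^\top Qx$ with positive definite $Q$, all entries of $A_i,\xi,Q$ lying in $[-2,2]$, such that the infimum of Problem~\ref{prob:relaxed} is less than $V$. In particular, no one-hot control solves Problem~\ref{prob:relaxed}.
\end{theorem}
\begin{proof}
Sections~\ref{sec:ex1} and \ref{sec:ex2} give the strict inequality for the matrix $Q_0$ in \eqref{eq:Q}. The states are bounded uniformly in the control, so the inequality persists for $Q=Q_0+\varepsilon I$ with small $\varepsilon>0$.
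\end{proof}

The examples depend on $\eta$, but for fixed $N$ they form a bounded family, to which Theorem~\ref{thm:main} applies with a single constant $C_*$. Hence no term of \eqref{eq:eta} can be replaced by one of smaller order. Case~1 also shows that $\kappa$ is the right measure of the regularizer. If $\kappa=0$, which the assumption in \cite{NagIkeHos25} permits, then no weight is exact for the whole family.

\section{CONCLUSION}
In this paper, we have shown that discreteness-promoting regularization is exact for nonlinear switched systems under sampling, a dwell time, switching costs, and a switching budget. A weight of order $(h+d+\sqrt\beta+M^{-3/2})/\kappa$ suffices, and any one of these four features guarantees that a solution exists. The orders in $h$, $d$, and $\beta$ are optimal for every regularizer with $\kappa>0$, and the order in $M$ is optimal for the $L^1-L^2$ regularizer. The analysis does not cover hard state constraints, additional continuous inputs, or mode-dependent dwell times, which remain for further study.

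\end{document}
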